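\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}{Question}

\begin{document}

\title{Bit Bias in Cryptographic Compression:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main result of Cooper and Fickes on their ENCORE protocol states that, for every finite ergodic Markov source, the bias of the $j$-th encoded bit decays exponentially, at a rate determined by the mixing time of the source and the codeword lengths. This is false as stated: we give a five-state source for which every odd-numbered bit is $0$ with probability at least $2/3$. We then give a short proof of a corrected theorem. It characterizes the cases in which the bias tends to zero from every initial distribution, and these include all ergodic sources that are reversible or have a positive diagonal. In these cases the decay is exponential, at a rate given by the mixing time of a chain that takes one step per bit. The original rate fails even for positive transition matrices. We also reprove in a few lines, with no added hypotheses, their theorem on i.i.d.\ dyadic sources and a stronger form of their entropy bound.
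\end{abstract}

\section{Introduction}

Well-compressed data is expected to resemble coin tossing, and so is well-encrypted data. Cooper and Fickes \cite{CF} build on this resemblance with a protocol, ENCORE, which alters some symbols of a Markov source so that their limiting distribution is dyadic and then applies a Huffman code. Their main result \cite[Proposition 3.7]{CF} asserts that the output bits $z_1,z_2,\ldots$ satisfy
\begin{equation}\label{Eq:Claim}
\left|\Pr[z_j=0]-\frac12\right| \le 2\cdot\frac{\exp[-\lfloor j/(2M-m)\rfloor/\tau]}{1-e^{-1/\tau}} \qquad (j>2M-m)
\end{equation}
for every finite ergodic source. Here $\tau$ is the mixing time, and $M$ and $m$ are the largest and smallest codeword lengths.

Our aim was to simplify the proof of (\ref{Eq:Claim}), but \emph{it cannot be proved at its stated strength, because it is false}. A source may forget its initial state quickly while its current state still determines the parity of the number of bits written so far. We know of no earlier correction or alternative proof.

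The next section recalls the protocol. In Section \ref{Sec:Security} we give the counterexample and then the replacement, Theorem \ref{Thm:Main}. The replacement departs from (\ref{Eq:Claim}) in two ways: it has a balance condition, and it uses a different mixing time. We prove that the condition is necessary and that the original rate cannot be kept. The proof needs neither the coupling with an independent source nor the tracking of random offsets used in \cite{CF}. We regard the encoder as a Markov chain that takes one step per output bit, and write down its invariant measure. (That measure is a case of a known construction for variable-length codes; see \cite{CP}, \cite[Example 6]{GK} and \cite[Proposition 2.5]{Deb}. The fact that i.i.d.\ dyadic symbols correspond to fair bits is also classical; see \cite{KY} and \cite[Section 5.11]{CT}.)

Section \ref{Sec:Security} ends with two statements that hold for every finite ergodic source. The signed biases over any interval sum to at most $2M\tau$ in absolute value, and a modified protocol, which may alter many more symbols, produces exactly fair bits. Section \ref{Sec:Interleaving} corrects the result of \cite{CF} on the interleaved stream and strengthens their entropy bound. Section \ref{Sec:Questions} poses two questions. We make no claim about secrecy of the plaintext, which does not follow from uniformity of the output.

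\section{The ENCORE Algorithm}

Let $\Omega$ be a finite set with at least two elements. The source $x_1,x_2,\ldots$ is an ergodic (irreducible and aperiodic) Markov chain on $\Omega$, with transition matrix $A=(a_{xx'})$, stationary distribution $\sigma$, and an arbitrary initial distribution. Let $C$ be a binary Huffman code for $\sigma$. Write $\ell(y)$ for the length of $C(y)$, $C(y)_i$ for its $i$-th bit, and $\pi(y)=2^{-\ell(y)}$. Each internal vertex of a Huffman tree has two children, so every infinite binary string begins with exactly one codeword.

The protocol uses a row-stochastic matrix $B=(b_{xy})$ with $\sigma B=\pi$. With fresh randomness at each step, it replaces $x_n$ by a symbol $y_n$ drawn from row $x_n$ of $B$, and outputs
$$
z_1z_2z_3\cdots = C(y_1)C(y_2)C(y_3)\cdots .
$$
A second stream, compressed and encrypted separately, records how to recover each $x_n$ from $y_n$. The matrices allowed in \cite{CF} move mass only to symbols $y$ with $\sigma(y)<\pi(y)$, so $B=I$ when $\sigma=\pi$. Our upper bounds hold for every row-stochastic $B$ with $\sigma B=\pi$.

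\section{Bias of the ENCORE Algorithm}\label{Sec:Security}

We begin with independent symbols. Part (a) below is \cite[Theorem 3.3]{CF}. The proof is the classical one of feeding coin tosses to the decoder.

\begin{lemma}\label{Lem:Fair}
\begin{enumerate}
\item[(a)] If $y_1,y_2,\ldots$ are i.i.d.\ with distribution $\pi$, then the bits of $C(y_1)C(y_2)\cdots$ are independent and fair.
\item[(b)] For each $i\geq1$, exactly half of the $\pi$-mass of $\{y:\ell(y)\ge i\}$ has $C(y)_i=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut a sequence of independent fair bits into codewords. The first $n$ of these are $C(v_1),\ldots,C(v_n)$ with probability $2^{-\ell(v_1)-\cdots-\ell(v_n)}=\pi(v_1)\cdots\pi(v_n)$. So the decoded symbols are i.i.d.\ with distribution $\pi$, and their encoding is the fair sequence. This proves (a). Whether the first codeword has length at least $i$ is decided by the first $i-1$ bits, and the $i$-th bit is independent of them. This proves (b).
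\end{proof}

Write $\|\mu-\mu'\|=\frac12\sum_x|\mu(x)-\mu'(x)|$ for total variation distance. As in \cite{CF}, put $\Delta(t)=\max_x\|A^t(x,\cdot)-\sigma\|$, and let $\tau$ be the least positive integer $t$ with $\Delta(t)\le 1/(2e)$. The following example has $B=I$, so it applies whether (\ref{Eq:Claim}) is read as a statement about the original symbols or the transformed ones.

\begin{prop}\label{Prop:Counter}
There is an ergodic five-state source with $\sigma=\pi$, $m=2$, $M=3$ and $\tau=3$ such that $\Pr[z_j=0]\ge 2/3$ for every odd $j$. Moreover, even among sources whose transition probabilities are all positive, there is no bound on $|\Pr[z_j=0]-1/2|$ that depends only on $\tau,M,m,j$ and tends to zero as $j\to\infty$.
\end{prop}
\begin{proof}
Take $\Omega=\{00,01,10,110,111\}$, in this order, and set
$$
\alpha=\left(\tfrac25,\tfrac25,0,\tfrac15,0\right),\qquad \beta=\left(0,0,\tfrac23,0,\tfrac13\right).
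$$
Let rows $00$, $01$, $111$ of $A$ equal $\alpha$, let rows $10$, $110$ equal $\beta$, and draw $x_1$ from $\alpha$. The cycle $00\to01\to110\to10\to111\to00$ and the loop at $00$ show that $A$ is ergodic. The distribution
$$
\sigma=\tfrac58\alpha+\tfrac38\beta=\left(\tfrac14,\tfrac14,\tfrac14,\tfrac18,\tfrac18\right)
$$
gives mass $5/8$ to the states with row $\alpha$, so it is stationary. Encoding each state by its own name is a Huffman code for $\sigma$, and then $\pi=\sigma$ and $B=I$. Since $\|\alpha-\beta\|=1$ and $(\alpha-\beta)A=\frac7{15}(\alpha-\beta)$, we have $\Delta(t)=\frac58(\frac7{15})^{t-1}$, which gives $\tau=3$.

The source switches between drawing from $\alpha$ and drawing from $\beta$ exactly when it emits a word of length three. Hence words beginning at odd positions are drawn from $\alpha$, and words beginning at even positions from $\beta$. For odd $j$, it follows that $z_j=1$ exactly when $110$ begins at position $j$ or $111$ begins at position $j-1$. Let $u_j$ be the probability that some word begins at $j$, with $u_0=0$. No word has length one, so $u_j+u_{j-1}\le1$, and
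$$
\Pr[z_j=1]=\tfrac15u_j+\tfrac13u_{j-1}\le\tfrac13 .
$$

For the second assertion, fix an odd $j$ and put $\varepsilon=1/(12j)$. Change the source so that at each transition, with probability $\varepsilon$, it draws from $\sigma$ instead. All transition probabilities become positive and $\sigma$ remains stationary. The quantity $\Delta(t)$ is multiplied by $(1-\varepsilon)^t$, which leaves $\tau=3$. The first $j$ symbols determine $z_j$, and the change affects them with probability at most $j\varepsilon$. Thus $\Pr[z_j=0]\ge 2/3-1/12=7/12$, however large $j$ is.
\end{proof}

For instance, at $j=49$ the first source has bias at least $1/6$, while the right side of (\ref{Eq:Claim}) is less than $0.13$.

The example also locates the gap in \cite{CF}. That proof couples $x_n$ to the $n$-th term of an i.i.d.\ sequence, separately for each $n$, with summable probabilities of disagreement. It then treats these couplings as one coupling of the two processes. By the Borel--Cantelli lemma, two processes coupled in this way would eventually agree. But our source never emits $00$ followed by $10$, while the i.i.d.\ sequence almost surely does so infinitely often.

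To obtain a correct statement, we measure time in bits.

\begin{definition}
Set $S_j=(x_n,y_n,i)$ when $z_j$ is the $i$-th bit of the $n$-th codeword. We call $(S_j)$ the bit chain. Its state space is $V=\{(x,y,i): b_{xy}>0,\ 1\le i\le\ell(y)\}$, and the state $(x,y,i)$ emits the bit $C(y)_i$.
\end{definition}

This is a Markov chain. Its transition matrix $Q$ sends $(x,y,i)$ to $(x,y,i+1)$ if $i<\ell(y)$, and otherwise to $(x',y',1)$ with probability $a_{xx'}b_{x'y'}$. It is irreducible because $A$ is. The measure
$$
\nu(x,y,i)=\sigma(x)b_{xy}
$$
is invariant. This is immediate at states with $i>1$, and the mass entering $(x',y',1)$ is $\sum_{x,y}\sigma(x)b_{xy}a_{xx'}b_{x'y'}=\sigma(x')b_{x'y'}$.

We use two textbook facts about finite chains. First, an irreducible chain $Q$ of period $d$ has cyclic classes $V_r$, $r\in\mathbb{Z}/d\mathbb{Z}$, with each step leading from $V_r$ to $V_{r+1}$, and $\|Q^t(s,\cdot)-Q^t(s',\cdot)\|\to0$ whenever $s$ and $s'$ lie in the same class \cite[Section 1.8]{Norris}. Second, if the rows of a stochastic matrix $K$ indexed by a set $U$ are pairwise within distance $c$, then
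\begin{equation}\label{Eq:Contract}
\|\mu K-\mu'K\|\le c\,\|\mu-\mu'\|\qquad\text{for all distributions $\mu,\mu'$ on $U$.}
\end{equation}
(This is Dobrushin's contraction inequality. To prove it, write $\mu-\mu'=\|\mu-\mu'\|(\lambda-\lambda')$ with $\lambda,\lambda'$ distributions on $U$, and use convexity.)

For the bit chain, let $\tau_*$ be the least positive integer $t$ such that any two rows of $Q^t$ indexed by the same class are within distance $1/e$. Let $q_r$ be the fraction of the $\nu$-mass of $V_r$ that emits $0$. Call the bit chain \emph{balanced} if $q_r=1/2$ for every $r$.

\begin{theorem}\label{Thm:Main}
For a finite ergodic source, $\Pr[z_j=0]\to1/2$ from every initial distribution if and only if the bit chain is balanced. In that case, for all $j\ge1$ and $t\ge0$,
\begin{equation}\label{Eq:Main}
\left|\Pr[z_j=0]-\frac12\right|\le e^{1-j/\tau_*}
\qquad\text{and}\qquad
\left|\Pr[z_{j+t}=0\mid z_1,\ldots,z_j]-\frac12\right|\le e^{-\lfloor t/\tau_*\rfloor}.
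\end{equation}
The bit chain is balanced whenever its period $d$ divides every codeword length, and in particular whenever it is aperiodic.
\end{theorem}
\begin{proof}
Let $\nu_r$ be the restriction of $\nu$ to $V_r$, normalized to have mass one. Invariance of $\nu$ gives $\nu_rQ=\nu_{r+1}$. For $s\in V_r$, repeated use of (\ref{Eq:Contract}) with $K=Q^{\tau_*}$ therefore gives $\|Q^t(s,\cdot)-\nu_{r+t}\|\le e^{-\lfloor t/\tau_*\rfloor}$, since the leftover steps cannot increase the distance. By the Markov property,
\begin{equation}\label{Eq:Periodic}
\bigl|\Pr[z_{j+t}=0\mid S_1,\ldots,S_j]-q_{r+t}\bigr|\le e^{-\lfloor t/\tau_*\rfloor}\qquad\text{when } S_j\in V_r .
\end{equation}
If the chain is balanced, averaging (\ref{Eq:Periodic}) gives both bounds in (\ref{Eq:Main}). For the first, condition on $S_1$ and use $\lfloor (j-1)/\tau_*\rfloor\ge j/\tau_*-1$.

Conversely, start the source at a fixed state $x$. The possible values $(x,y,1)$ of $S_1$ have a common predecessor, so they lie in one class $V_r$. By (\ref{Eq:Periodic}), $\Pr[z_{1+t}=0]-q_{r+t}\to0$. Convergence to $1/2$ thus forces the chain to be balanced.

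Finally, suppose that $d$ divides every codeword length. Then each step increases the coordinate $i$ by one modulo $d$, as it does the class index. By irreducibility the two differ by a constant modulo $d$, so each class is a union of layers $\{(x,y,i)\in V: i=i_0\}$. In such a layer, each symbol $y$ with $\ell(y)\ge i_0$ carries mass $\sum_x\sigma(x)b_{xy}=\pi(y)$. By Lemma \ref{Lem:Fair}(b), half the mass of each layer emits $0$.
\end{proof}

For a balanced chain with $\tau_*\le(2M-m)\tau$, the first bound implies (\ref{Eq:Claim}) exactly as printed, because $e<2/(1-e^{-1})\le 2/(1-e^{-1/\tau})$. The second bound is a next-bit test with a delay of $t$ bits. Some delay is needed: for the positive sources of Proposition \ref{Prop:Counter}, the bit following the codeword $10$ is $1$ with probability at least $1-\varepsilon$, however late it occurs.

The balance condition holds automatically for two large classes of sources. The first contains every positive transition matrix.

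\begin{cor}\label{Cor:Classes}
Suppose that the finite ergodic source has $a_{xx}>0$ for every $x$, or is reversible. Then the bit chain is balanced, and (\ref{Eq:Main}) holds.
\end{cor}
\begin{proof}
A closed walk of the source, with a possible output symbol chosen at each step, gives a closed walk of the bit chain. So $d$ divides the total length of the chosen codewords. Given $y$, choose $x$ with $b_{xy}>0$, which is possible since $\pi(y)>0$. If $a_{xx}>0$, the loop at $x$ shows that $d$ divides $\ell(y)$.

If the source is reversible, use aperiodicity to find a closed walk of odd length starting at $x$. Choose outputs along it, beginning with $y$, and group the states after the first into consecutive pairs. By reversibility each pair is itself a closed walk. Subtracting their codeword lengths from the total shows again that $d$ divides $\ell(y)$.
\end{proof}

Inequality (\ref{Eq:Periodic}) also shows that a stationary start does not rescue (\ref{Eq:Claim}). The first source of Proposition \ref{Prop:Counter} has $d=2$. Let $V_0$ be the class visited at odd times when $x_1$ is drawn from $\alpha$. Both classes have $\nu$-mass $9/8$, of which $7/8$ emits $0$ in $V_0$ and $2/8$ emits $0$ in $V_1$. If instead $x_1$ is drawn from $\sigma$, then $S_1\in V_0$ with probability $5/8$. Along odd $j$ we obtain
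$$
\Pr[z_j=0]\longrightarrow\frac58\cdot\frac79+\frac38\cdot\frac29=\frac{41}{72}.
$$

The parameters $M$ and $\tau$ do control the bias on average, with no balance condition. The proof uses the standard martingale associated with the Poisson equation (see \cite[Chapter 17]{MT}).

\begin{prop}\label{Prop:Window}
For every finite ergodic source and all integers $1\le j_1\le j_2$,
$$
\left|\sum_{j=j_1}^{j_2}\left(\Pr[z_j=0]-\frac12\right)\right|\le 2M\tau .
$$
\end{prop}
\begin{proof}
Let $g(y)$ be the number of zeros minus the number of ones in $C(y)$, and put $f=Bg$. Then $|f|\le M$, and $\sigma f=\pi g=0$ by Lemma \ref{Lem:Fair}(b). The rows of $A^\tau$ are pairwise within $1/e$. By (\ref{Eq:Contract}), any two values of $A^kf$ therefore differ by at most $2Me^{-\lfloor k/\tau\rfloor}$. Since $\sigma A^kf=0$, the series $h=\sum_{k\ge1}A^kf$ converges, and any two values of $h$ differ by at most
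$$
2M\left(\frac{\tau}{1-e^{-1}}-1\right)\le 2M(2\tau-1).
$$
As $h=Af+Ah$, the sequence $g(y_1)+\cdots+g(y_n)+h(x_n)$ is a martingale. Let $N_1$ and $N_2$ be the indices of the codewords containing bits $j_1$ and $j_2$. These are bounded stopping times, so
$$
\left|\mathbb{E}\sum_{N_1<n\le N_2}g(y_n)\right|=\bigl|\mathbb{E}[h(x_{N_1})-h(x_{N_2})]\bigr|\le 2M(2\tau-1).
$$
The sum on the left differs from $\sum_{j=j_1}^{j_2}(-1)^{z_j}$ only through bits of codewords $N_1$ and $N_2$, and hence by at most $2M$. The result follows because $\mathbb{E}(-1)^{z_j}=2(\Pr[z_j=0]-1/2)$.
\end{proof}

The introduction of \cite{CF} describes bits that are nearly fair given the entire past. Exact fairness can be had for every source if the protocol is changed so that it transforms the conditional distribution of each symbol. Making conditional distributions dyadic in order to obtain fair bits is an idea from homophonic coding \cite{Gun,JKM}; the rule below is the usual maximal coupling.

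\begin{prop}\label{Prop:Modified}
Let $\mu_1$ be the distribution of $x_1$, and let $\mu_n=A(x_{n-1},\cdot)$ for $n\ge2$. Modify ENCORE as follows, using fresh randomness at each step: set $y_n=x_n$ with probability $\min\{1,\pi(x_n)/\mu_n(x_n)\}$, and otherwise draw $y_n$ with probabilities proportional to $\max\{\pi-\mu_n,0\}$. Then the output bits are independent and fair.
\end{prop}
\begin{proof}
Given all earlier pairs $(x_k,y_k)$, a redraw occurs with probability $\|\mu_n-\pi\|$, which is the total mass of $\max\{\pi-\mu_n,0\}$. The conditional distribution of $y_n$ is therefore $\min\{\mu_n,\pi\}+\max\{\pi-\mu_n,0\}=\pi$. So the $y_n$ are i.i.d., and Lemma \ref{Lem:Fair}(a) applies.
\end{proof}

This encoder must know $A$ and $\mu_1$, and it may need much more reconstruction data. The limiting probability that a symbol is altered is $\sum_x\sigma(x)\|A(x,\cdot)-\pi\|$ in place of $\|\sigma-\pi\|$. For the first source of Proposition \ref{Prop:Counter}, this is $15/32$ in place of $0$.

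\section{Interleaving the Streams}\label{Sec:Interleaving}

Let $w_1,w_2,\ldots$ be the encrypted reconstruction stream, and suppose that $|\Pr[w_j=0]-1/2|\le\eta_j$ for all $j$. Fix a nonrandom set $J$ of positive integers such that $J$ and its complement are infinite. Form $Z$ by writing the bits of $z$, in order, at the positions in $J$, and the bits of $w$ at the remaining positions. Put $j'=|J\cap\{1,\ldots,j\}|$.

\begin{cor}\label{Cor:Interleave}
If the bit chain is balanced, then $|\Pr[Z_j=0]-1/2|$ is at most $e^{1-j'/\tau_*}$ for $j\in J$, and at most $\eta_{j-j'}$ for $j\notin J$.
\end{cor}
\begin{proof}
In the first case $Z_j=z_{j'}$, and Theorem \ref{Thm:Main} applies. In the second case $Z_j=w_{j-j'}$.
\end{proof}

This replaces \cite[Corollary 4.4]{CF}, which fails along with (\ref{Eq:Claim}). To see the failure, take the first source of Proposition \ref{Prop:Counter}, encrypt the reconstruction stream with a one-time pad, and let $J$ be the set of odd integers. Then $Z_{97}=z_{49}$ has bias at least $1/6$, while the bound asserted there is less than $0.13$.

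The remaining theorem of \cite{CF} compares the cross-entropy $H(\sigma,\pi)=-\sum_y\sigma(y)\log_2\pi(y)$ with the entropy $H(\pi)=H(\pi,\pi)$, using Pinsker's inequality and the source coding theorem. Neither tool is needed, since both quantities are average codeword lengths.

\begin{theorem}\label{Thm:Entropy}
Let $\sigma$ be any distribution on $\Omega$, and let $\pi$ be the dyadic distribution of a Huffman code for $\sigma$. Then
$$
|H(\sigma,\pi)-H(\pi)|\le (M-m)\,\|\sigma-\pi\|<M .
$$
\end{theorem}
\begin{proof}
Since $\sigma-\pi$ has total mass zero,
$$
H(\sigma,\pi)-H(\pi)=\sum_y\bigl(\sigma(y)-\pi(y)\bigr)\left(\ell(y)-\frac{M+m}{2}\right).
$$
The last factor has absolute value at most $(M-m)/2$, which gives the first inequality. The second holds because $m\ge1$ and $\|\sigma-\pi\|\le1$.
\end{proof}

The bound in \cite[Theorem 4.10]{CF} is printed as $M\sqrt{2\ln2}<M$, although $\sqrt{2\ln2}>1$. Theorem \ref{Thm:Entropy} shows that both numbers are valid upper bounds. It also gives an affirmative answer to \cite[Question 1]{CF}, which asks whether $M\sqrt{2\ln2}$ can be improved.

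\section{Future Directions}\label{Sec:Questions}

Proposition \ref{Prop:Counter} and Corollary \ref{Cor:Classes} together show that $\tau_*$ is not bounded by any function of $\tau$, $M$ and $m$. The sources responsible are not reversible, which leaves a natural case unsettled by our arguments.

\begin{question}
For reversible ergodic sources, what is the best bound on $|\Pr[z_j=0]-1/2|$ in terms of $\tau$, $M$, $m$ and $j$?
\end{question}

Proposition \ref{Prop:Modified} obtains exact fairness one symbol at a time. An encoder that reads ahead might alter fewer symbols.

\begin{question}
Given the source and a bound on the look-ahead, what is the least frequency of alterations that makes $y_1,y_2,\ldots$ i.i.d.\ with distribution $\pi$?
\end{question}

\end{document}
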